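# Trading Tour Length for Sampling Locations in Random Fields: A Tight Log-Squared Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sampling locations a robot needs to map a squared-exponential Gaussian field to a given accuracy when its tour length is limited. We determine the answer up to constant factors, for every length budget, in convex environments of bounded aspect ratio. For area $A$, inradius $R$, error tolerance $\Delta$ and budget $\ell$, it is $A\,[\log(1/\Delta)+\log^2(2+\min\{R,A/\ell\})]$. In particular, at fixed accuracy, $\Theta(A\log^2A)$ locations inside an arbitrarily small patch are necessary and sufficient to map the whole environment. Measurements are exact or may be repeated, and no effective range is assumed.

## I. Introduction

A robot that maps soil nutrients or radiation pays for the places where it samples and for the distance it travels. Dutta, Wilde, Tokekar and Smith [1] minimize each cost separately, subject to a bound on the estimation error at every point. They solve both problems with one hexagonal pattern. Their lower bounds assume that points beyond an effective range are uncorrelated, although their counterexample to a lemma of [2] shows that distant samples can be jointly informative.

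We keep the exact covariance and ask how the two costs trade against each other. The field is analytic, so a robot can extrapolate instead of traveling. The direct method is to recover all derivatives up to some order at one point, which takes on the order of $A^2$ values for a disc of area $A$. We show that the optimal number is of order $A\log^2A$.

Our approach, ClusterTour, samples very short arcs of an analytic curve. The curve is obtained by joining grids of lines at all dyadic scales, and it passes close to every point that must be mapped. The matching lower bound shows that every design pays a comparable price at each scale.

*Related Work:* Placement and tour problems with an error guarantee were studied in [2], [1], and recently for general kernels in [3], [4]. These methods certify each point from a single measurement location, so they do not capture joint extrapolation. It is known that the error of a squared-exponential field can tend to zero away from the samples [5], and Yarotsky [6] gave two-sided estimates in one dimension. Work on the flat limit [7], [8] describes a fixed configuration as it shrinks, but does not optimize it for a large target region. For bandlimited fields, sampling paths can have arbitrarily small density when stability is unconstrained [9]. We know of no earlier determination of the number of locations needed under a length budget.

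Several of our tools are classical. Smoothing selected crossings of a curve goes back to Brusotti [10], and we use the plumbing construction [11]. The lower bound uses envelopes with prescribed poles [12], [13] and Kiselman's attenuation of singularities [14]. It also uses an estimate near the real plane in the spirit of Berndtsson [15], and Domar's iteration [16]. The term $A\log(1/\Delta)$ comes from standard eigenvalue arguments [17], [18].

*Contributions:* First, we construct arbitrarily small clusters of $O(r^2\log^2r)$ locations that map a square of side $r$ at fixed accuracy. Second, we prove that any $n$ locations map an area of only $O(n/\log^2w)$ at distance $w$ or more from themselves. This replaces the effective range assumption with a sharp theorem. Together, the two results give the full trade-off.

## II. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between lines. We write $z=x+iy\in\mathbb C^2$. The open ball and polydisc of radius $r$ are $B(z,r)$ and $P(z,r)$, and $E[r]:=E+B(0,r)\subset\mathbb C^2$.

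### A. The Fock Space

The Fock space consists of the entire functions on $\mathbb C^2$ with $\|F\|^2:=\pi^{-2}\int|F|^2e^{-|z|^2}<\infty$. For real $x$, let $k_x(z):=e^{x\cdot z-|x|^2/2}$. Then
$$\langle F,k_x\rangle=F(x)e^{-|x|^2/2},\qquad \langle k_x,k_{x'}\rangle=e^{-|x-x'|^2/2}.$$
If $\|F\|\le1$, then $|F(z)|\le e^{|z|^2/2}$. Hence $g:=Fe^{-z\cdot z/2}$ satisfies
$$|g(z)|\le e^{|y|^2}.\tag{1}$$

### B. Plurisubharmonic Functions

We abbreviate plurisubharmonic to psh, and set $dd^c:=\frac i{2\pi}\partial\bar\partial$ and $\omega:=dd^c|z|^2$. We use four known results.

**(F1)** [19], [20, Ch. III]. If $\varphi$ is continuous and psh, and $\Theta$ is a closed positive $(1,1)$-current, then $dd^c\varphi\wedge\Theta:=dd^c(\varphi\Theta)$ is a positive measure. On a ball, $\varphi$ has a psh majorant $\tilde\varphi$ with the same boundary values and $(dd^c\tilde\varphi)^2=0$. The measure $(dd^c\varphi)^2$ is also defined when $\varphi$ has isolated poles. It has mass $\lambda^2$ at a pole $s$ where $\varphi=\lambda\log|z-s|^2+O(1)$.

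**(F2)** Kiselman's minimum principle [14]. If $\Psi(z,\zeta)$ is psh on $\mathbb C^2\times\{\operatorname{Re}\zeta<0\}$ and independent of $\operatorname{Im}\zeta$, then $\inf_\zeta\Psi$ is psh or identically $-\infty$.

**(F3)** Hörmander's estimate [20, Ch. VIII]. Suppose $\varphi-|z|^2/2$ is psh on $\mathbb C^2$, and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$. Then $\bar\partial u=\alpha$ has a solution with $\int|u|^2e^{-\varphi}\le C\int|\alpha|^2e^{-\varphi}$.

**(F4)** A case of Beurling's projection theorem [21, Ch. III]. Let $h\ge0$ be continuous and superharmonic on $\{|\zeta|<3\}$. If $h\ge1$ somewhere on each circle $|\zeta|=r$ with $1\le r\le2$, then $h\ge c$ on $\{|\zeta|\le1/2\}$.

## III. Problem Formulation

Let $Z$ be a centered Gaussian field on $\mathbb R^2$ with covariance $e^{-|x-x'|^2/2}$. This is the model of [1], with the length scale and prior variance normalized to one. For a finite set $S$, the estimation error is $f_x(S):=\operatorname{Var}(Z(x)\mid Z(s),\,s\in S)$. Since the variables $Z(x)$ and the vectors $k_x$ have the same inner products,
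$$f_x(S)=\operatorname{dist}\big(k_x,\operatorname{span}_{s\in S}k_s\big)^2=\max\{|\langle F,k_x\rangle|^2:\|F\|\le1,\ F|_S=0\}.\tag{2}$$

The environment $D\subset\mathbb R^2$ is compact and convex, with area $A$, inradius $R\ge2$ and diameter at most $\gamma R$. The tolerance satisfies $e^{-R^2}\le\Delta\le1/2$.

**Problem 1** (Placement on a Short Tour). Given $\ell>0$, find a tour $T\subset D$ that solves
$$\text{minimize } |T|\quad\text{subject to}\quad\operatorname{len}(T)\le\ell,\qquad f_x(T)\le\Delta\ \ \forall x\in D.$$

We denote the optimal value by $N^*$.

*Remark (Noise).* As in the placement problem of [2], we count locations and allow repeated measurements. Noise only increases the error, so our lower bounds hold at every noise level. Our construction achieves $f_x(T)<\Delta$ on all of $D$, so it remains feasible under independent noise after finitely many repetitions. We do not bound their number, and we do not propose the construction as a practical survey plan.

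## IV. Solution Approach

Section IV-A builds the curve, and Section IV-B turns it into a tour. Section IV-C limits what distant samples can achieve. Section IV-D combines the bounds.

### A. A Curve Through All Scales

We need a curve on which a function with a high-order zero is small at many well-spread points. The certificate is a harmonic function $V$ with a pole at the zero. One can view $V$ as the voltage produced by a current $n$, of which $\Phi_j$ passes from scale $j$ to scale $j+1$. Let $\mathbb T:=\mathbb C/2\pi\mathbb Z$.

**Lemma 1** (Curve). There is an absolute constant $C_0\ge1$ with the following property. Let $n,J\ge1$ be integers, let $t_*\ge0$, let $h_j\ge2^{-j}$ for $0\le j\le J$, and let
$$n=\Phi_{-1}\ge\Phi_0\ge\dots\ge\Phi_{J-1}\ge n/2,\qquad\Phi_J=0.$$
Then there are a compact bordered Riemann surface $\Sigma$, an interior point $o$, a holomorphic map $u:\Sigma\to\mathbb T^2$ and a harmonic function $V$ on $\Sigma\setminus\{o\}$ such that:

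1. In a coordinate $\zeta$ centered at $o$, the function $V+n\log|\zeta|$ is harmonic, and $u$ is real for real $\zeta$.
2. Each boundary point satisfies, for some $j$, the bounds $|\operatorname{Im}u_1|,|\operatorname{Im}u_2|\le2h_j$ and
$$V\le t_*+C_0n4^{-j}-2^{-j-1}(\Phi_{j-1}-\Phi_j)h_j.$$
3. Each real point of $\mathbb T^2$ is within $C_02^{-J}$ of a real point of $u(\{V\ge t_*\})$.

*Proof.* **Step 1: lines.** Let $O_j\subset\mathbb T$ be the set of the $2^j$ odd multiples of $\pi2^{-j}$. For $0\le j\le J$, the *lines of level $j$* are the components of $\mathbb T\times O_j$ if $j$ is even, and of $O_j\times\mathbb T$ if $j$ is odd. We treat all lines as disjoint surfaces. Each has a free coordinate $\zeta$ and an inclusion $u^0$ into $\mathbb T^2$. The point $o$ is $\zeta=0$ on the line of level $0$.

A *neck of generation $j$* is a crossing of a line of level $j$, its parent, with a line of level $j+1$, its child. These necks form a coset of a finite group $\mathcal G_j$, and $\mathcal G_{j-1}$ has index four in $\mathcal G_j$ for $j\ge1$. Generation $0$ has two necks.

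Put $r_j:=2^{-j}/10$ and $q_j:=2^{-2j-1}\Phi_j$. At a neck $p$ of generation $j$, let $a$ and $b$ be the coordinates on the parent and child, centered at $p$ and measured in units of $r_j$. On each line, the discs $|a|\le2$ and $|b|\le2$ are pairwise disjoint and avoid $o$.

Let $\kappa>0$ be a small absolute constant, to be fixed in Step 4, and put $\Lambda:=2\log(1/\kappa)$. Until then, constants do not depend on $\kappa$. On level $j$ define
$$V_j(\zeta):=t_j+q_j\log|2\cos2^j\zeta|-q_{j-1}\log|2\cos2^{j-2}\zeta|,$$
where $t_j:=t_{j+1}+\Lambda q_j$ and $t_J$ is chosen in Step 5. For $j=0$, replace the last term by $-n\log|2\sin(\zeta/2)|$. At a neck $p$ of generation $j$,
$$\frac{V_j-t_{j+1}}{q_j}=\Lambda+\log|a|+\operatorname{Re}\varphi_p(a),\qquad\frac{V_{j+1}-t_{j+1}}{q_j}=-\log|b|+\operatorname{Re}\tilde\varphi_p(b).$$
Here $\varphi_p,\tilde\varphi_p$ are holomorphic on the disc of radius $2$ and real on the real axis. They are bounded by $C$, because $q_{j\pm1}\le8q_j$. For $j\ge1$, they depend only on $p$ modulo $\mathcal G_{j-1}$.

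**Step 2: corrections.** To each neck we attach bounded holomorphic functions $P_p(a)$ and $Q_p(b)$, defined outside the closed unit disc, with values in $\mathbb C^3$ and vanishing at infinity. For a neck of generation $j$, add
$$\big(r_jP_{p,1},\ r_jP_{p,2},\ \kappa^{-1}q_j\operatorname{Re}P_{p,3}\big)$$
and all its $2\pi$-translates to $(u^0,V_j)$ on the parent. Treat $Q_p$ in the same way on the child. All sums over translates are symmetric. Call the result $(u,V)$.

Near $p$, we describe $(u,V)$ by the triple $\big((u-p)/r_j,\ \kappa(V-t_{j+1})/q_j\big)$, completing the last entry to a locally holomorphic function. Let $\mathbf e,\mathbf e'$ be the directions of the parent and child, and let $\mathbf e_3$ be the third coordinate vector. On the parent and child, the triple equals
$$X(a)+P_p(a)+\kappa\mathbf e_3\log a\quad\text{and}\quad Y(b)+Q_p(b)-\kappa\mathbf e_3\log b,\tag{3}$$
respectively, where
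$$X(a):=a\mathbf e+\kappa(\Lambda+\varphi_p(a))\mathbf e_3+\xi_p(a),\qquad Y(b):=b\mathbf e'+\kappa\tilde\varphi_p(b)\mathbf e_3+\eta_p(b).$$
The functions $\xi_p,\eta_p$ collect all the other correction terms and are holomorphic on the disc of radius $2$. They define a linear map $(\xi,\eta)=\mathcal L(P,Q)$.

**Step 3: one neck.** Suppose that $\xi_p,\eta_p$ are given, with all components of supremum norm below $\kappa$. Determine $\alpha,\beta,\tau$ from
$$X(\alpha)+\kappa\mathbf e_3\log\tau=Y(\beta).\tag{4}$$
By contraction, the first two components have a unique solution with $|\alpha|,|\beta|\le2\kappa$, and it depends holomorphically on $(\xi_p,\eta_p)$. The third component then gives $0<|\tau|\le Ce^{-\Lambda}=C\kappa^2$.

With $a,b$ related by $(a-\alpha)(b-\beta)=\tau$, set
$$\begin{aligned}P_p(a)&:=Y(b)-Y(\beta)+\kappa\mathbf e_3\log(1-\alpha/a),\\ Q_p(b)&:=X(a)-X(\alpha)-\kappa\mathbf e_3\log(1-\beta/b).\end{aligned}\tag{5}$$
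This defines a holomorphic map $\mathcal N_p:(\xi_p,\eta_p)\mapsto(P_p,Q_p)$ from the ball of radius $\kappa$ into the ball of radius $C\kappa^2$.

Consider the annulus $\{|a|,|b|<2,\ (a-\alpha)(b-\beta)=\tau\}$. By (4) and (5), the function
$$X(a)+Y(b)-Y(\beta)+\kappa\mathbf e_3\log(a-\alpha)\tag{6}$$
on this annulus equals the first expression in (3) where $|a|>1$, and the second where $|b|>1$. Its first two components and the real part of its third are single-valued. Thus a fixed point of $\mathcal L\mathcal N$ joins the lines at all necks simultaneously.

**Step 4: all necks.** For a family indexed by the necks of generation $j$, expand in the characters of $\mathcal G_j$ and add the supremum norms of the coefficients. Let $\|\cdot\|_W$ be the maximum of this sum over generations. This norm dominates the supremum over necks. Also, applying a multilinear map neck by neck does not increase its operator norm.

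We claim that $\mathcal L$ has norm at most $C$. It suffices to take an input $\chi(p)(P,Q)$ of norm one, supported on generation $j$, where $\chi$ is a character. On a line, these necks form an arithmetic progression with step $10\pi$ or $20\pi$ in local units. Along it, $\chi$ is a geometric progression. We have $P(a)=P^{(1)}/a+O(|a|^{-2})$, and likewise for $Q$. The remainders have bounded sum. For the leading terms, use
$$\sum_{m\in\mathbb Z}\frac{e^{im\vartheta}}{\zeta-m}=\frac{\pi e^{i(\vartheta-\pi)\zeta}}{\sin\pi\zeta}\quad(0<\vartheta<2\pi),$$
and the value $\pi\cot\pi\zeta$ for $\vartheta=0$. These functions are bounded, uniformly in $\vartheta$, at any fixed distance from the integers.

Hence the total correction is at most $C$ in local units outside the unit discs. By the maximum principle, the same holds for each $\xi_p,\eta_p$. Only the generations $j'$ with $|j'-j|\le1$ receive output. That output transforms by $\chi$ under $\mathcal G_j\cap\mathcal G_{j'}$, so it has at most four nonzero Fourier coefficients. This proves the claim.

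By Cauchy's estimates and polarization, the $k$-linear Taylor coefficient of $\mathcal N_p$ has norm at most $C\kappa^2(e/\kappa)^k$. Within a generation, $\mathcal N_p$ is constant on each of at most four cosets, and the indicator of a coset has $W$-norm one. Summing the Taylor series shows that on the ball $\|(\xi,\eta)\|_W\le\kappa/6$, the map $\mathcal N$ is bounded by $C\kappa^2$ and has Lipschitz constant at most $C\kappa$.

For small $\kappa$, the map $\mathcal L\mathcal N$ is therefore a contraction of this ball. It preserves the families that are real on the real axis, so its fixed point is one of them. Fix $\kappa$ small enough that, on level $j$ outside the unit discs,
$$|u-u^0|\le2^{-j},\qquad|V-V_j|\le Cn4^{-j}.\tag{7}$$

**Step 5: the surface.** Cut each line of level $j$ to $|\operatorname{Im}\zeta|\le h_j$, delete the closed unit discs, and glue in the annuli of Step 3. This gives $\Sigma$, and (6) extends $u$ and $V$ to it. Property 1 is immediate.

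The corrections do not depend on $t_J$, and $V_J\ge t_J-q_{J-1}\log2$ on the real axis. By (7), choosing $t_J:=t_*+Cn4^{-J}$ gives property 3. It also gives $t_j\le t_*+Cn4^{-j}$.

Finally, for $|\operatorname{Im}\zeta|\ge2^{-j}$ the definition of $V_j$ yields
$$V_j\le t_j+Cn4^{-j}-2^{-j-1}(\Phi_{j-1}-\Phi_j)|\operatorname{Im}\zeta|.$$
Together with (7), this gives property 2. ∎

### B. ClusterTour

We now fold the torus onto a square of side $2r$. Each of the roughly $\log r$ levels loses a current of order $r\sqrt n$ through its boundary. The total loss is below $n/2$ once $n$ is a large multiple of $r^2\log^2r$.

**Lemma 2** (Sufficient Cluster). Let $r\ge2$, $e^{-r^2}\le\Delta\le1/2$ and $\rho:=\log(1/\Delta)+\log^2r$. For every $\epsilon>0$, there is a set $S\subset\mathbb R^2$ of at most $Cr^2\rho$ points within $\epsilon$ of the origin such that $f_x(S)<\Delta$ on $[-r,r]^2$.

*Proof.* Note that $1\le\rho\le2r^2$. Put $t_*:=\rho+2$ and $d:=\lceil Kr\sqrt\rho\rceil$, where the absolute constant $K$ is fixed in (9) below. Let $J$ be the least integer with $2^J\ge4C_0d$. Then $2^J\le Cr\sqrt\rho$ and $J\le C\log r\le C\sqrt\rho$.

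For constants $h,M\ge1$, set
$$n:=\lceil Mr^2\rho\rceil,\qquad m_j:=t_*+C_0n4^{-j},\qquad h_j:=\min\{h,\sqrt{m_j}/r\}\ge2^{-j},$$
$$E_j:=2^{j+1}\big(m_j+2r^2\sinh^22h_j\big)/h_j.$$
With $C_h$ depending only on $h$, we have $E_j\le2^{j+1}(m_j/h+C_hr\sqrt{m_j})$. Therefore
$$\sum_{j=0}^JE_j\le\frac{C(2^Jt_*+n)}h+C_hr\big(2^J\sqrt{t_*}+J\sqrt n\big)\le\frac{Cn}h+\frac{C_hn}{\sqrt M}.$$
Choose $h$, and then $M$, so that this is at most $n/2$. Apply Lemma 1 with $\Phi_j:=\Phi_{j-1}-E_j$ for $0\le j<J$. Then $\Phi_{j-1}-\Phi_j\ge E_j$ for every $j\le J$.

Define $\Pi:\mathbb T^2\to\mathbb C^2$ by $\Pi(u)_i:=r\sin(u_i-u_i(o))$. It maps the real torus onto $[-r,r]^2$ and sends $u(o)$ to the origin.

Let $g$ be an entire function satisfying (1), put $G:=g\circ\Pi$, and suppose that $G\circ u$ vanishes to order at least $n$ at $o$. We show that $|g|^2<\Delta$ on the square. By (1),
$$\log|G(u)|\le r^2\big(\sinh^2\operatorname{Im}u_1+\sinh^2\operatorname{Im}u_2\big).\tag{8}$$
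The function $\log|G\circ u|+V$ is subharmonic on $\Sigma$, including at $o$. It is nonpositive on the boundary by (8), property 2 and the choice of $E_j$. By the maximum principle and property 3, $|G|\le e^{-t_*}$ on a $1/(4d)$-dense subset of the real torus.

Let $y_0:=\sqrt\rho/(2r)\le1$. Shifting one variable by $\pm iy_0$ and using (8) bounds the Fourier coefficients by $|\hat G(k)|\le e^{\rho-y_0|k|_\infty}$. Hence the truncation $G_d$ to $|k|_\infty\le d$ satisfies, on the real torus,
$$\|G-G_d\|_\infty\le Cr^2e^{\rho-y_0d/2}\le Ce^{3\rho-K\rho/4}\le e^{-t_*}\tag{9}$$
for a large absolute $K$. Bernstein's inequality $\|\partial_iG_d\|_\infty\le d\|G_d\|_\infty$ now gives $\|G_d\|_\infty\le2e^{-t_*}+\frac12\|G_d\|_\infty$. Thus $|g|\le5e^{-t_*}<\Delta$ on the square.

Finally, let $S_\delta$ be the image under $\Pi\circ u$ of the points $\zeta=\delta,2\delta,\dots,n\delta$ near $o$. This set is real and shrinks to the origin as $\delta\to0$. Suppose that it fails the error bound along a sequence $\delta\to0$. By (2), there are functions satisfying (1) that vanish on $S_\delta$ and have squared modulus at least $\Delta$ somewhere on the square. By the theorems of Montel and Hurwitz, a subsequence converges to a function $g$ of the kind just considered. This is a contradiction. ∎

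> **Algorithm 1: ClusterTour**
>
> **Input:** environment $D$, tolerance $\Delta$, budget $\ell$. **Output:** tour $T\subset D$.
>
> 1. Set $r:=\max\{2,\sqrt{\log(1/\Delta)},12A/\ell\}$.
> 2. If $r\le R$, let $X$ be a maximal $r$-separated subset of the interior of $D$. Otherwise reset $r:=\gamma R$ and let $X$ be one interior point.
> 3. Translate the cluster of Lemma 2, with $\epsilon$ sufficiently small, to each point of $X$.
> 4. Visit the clusters along a doubled minimum spanning tree of $X$.

**Lemma 3** (Upper Bound). Let $w:=\min\{R,A/\ell\}$. ClusterTour returns a feasible tour with
$$|T|\le C_\gamma A\big[\log(1/\Delta)+\log^2(2+w)\big],$$
where $C_\gamma$ depends only on $\gamma$.

*Proof.* The closed discs of radius $r$ about $X$ cover $D$. The error bound follows from Lemma 2, since additional samples cannot increase the error.

Consider the first case of Line 2. Up to translation, $D$ contains the disc of radius $r$ about the origin. By convexity, its $r/2$-neighborhood then lies in $\frac32D$, as in [1, Lemma 3]. So $|X|\le9A/(\pi r^2)$. Joining the points of $X$ at distance at most $2r$ gives a connected graph. The doubled tree therefore has length at most $4r|X|<12A/r\le\ell$, which leaves room for small clusters. Here $w=A/\ell$, and Lemma 2 gives the bound on $|T|$.

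In the second case, there is a single small cluster and $w\ge R/12$. Lemma 2 again gives the bound. ∎

### C. The Reach of Distant Samples

Fix any set $S\subset\mathbb R^2$ of $n\ge1$ points. We begin with the cost of accuracy alone.

**Lemma 4** (Eigenvalue Bound). If $f_x(S)\le\Delta$ on a bounded Borel set $G$, then $2\pi n\ge\operatorname{area}(G)\log(1/\Delta)$.

*Proof.* Let $\mathcal K$ be convolution with the covariance. Its Fourier multiplier is $2\pi e^{-|\xi|^2/2}$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of its compression to $L^2(G)$. By the optimality of the Karhunen–Loève expansion,
$$\Delta\operatorname{area}(G)\ge\sum_{j>n}\kappa_j\ge\sum_j\min\{\kappa_j,2\pi\Delta\}-2\pi\Delta n.$$
Apply Jensen's inequality to each eigenfunction. It shows that the last sum is at least the trace of the compression of $\min\{\mathcal K,2\pi\Delta\}$. That trace equals $\operatorname{area}(G)\,\Delta(1+\log(1/\Delta))$. ∎

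To measure the cost of distance, we attach to $S$ a region of influence in $\mathbb C^2$. For $4\le\lambda\le6$, call $v:\mathbb C^2\to[0,\infty]$ *$\lambda$-admissible* if $|z|^2-v$ is psh and $v+\lambda\log|z-s|^2$ is bounded below near each $s\in S$. Let $v_\lambda$ be the infimum of these functions, and put
$$\psi_\lambda:=|z|^2-v_\lambda,\qquad\mu_\lambda:=\mathbf 1_{\{v_\lambda>0\}}\,\omega^2.$$
Both $v_\lambda$ and $\mu_\lambda$ increase with $\lambda$. We omit the subscript when it is fixed.

**Lemma 5** (Envelope).

1. The function $v$ is admissible, compactly supported, and locally $C^{1,1}$ off $S$.
2. We have $(dd^c\psi)^2=\omega^2-\mu$ off $S$, and $\mu(\mathbb C^2)=\lambda^2n$.
3. Let $\Omega$ be bounded and open with $\overline\Omega\cap S=\emptyset$. Let $q\ge0$ be continuous on $\overline\Omega$, with $|z|^2-q$ psh on $\Omega$. If $v\le q$ on $\partial\Omega$, then $v\le q$ on $\Omega$.
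4. If $x$ is real and $v=0$ on $B(x,d)$ with $d\ge C$, then $f_x(S)>1/2$.

*Proof.* 1) For admissible $\tilde v$, the three-circles theorem gives $|z|^2-\tilde v\le\lambda\log|z-s|^2+(|s|+1)^2$ on $B(s,1)$. This bound survives taking the supremum and regularizing, so $v$ is admissible.

Let $m:=n\lambda$. Put $v_0(z):=|z|^2-m-m\log(|z|^2/m)$ for $|z|^2\le m$, and $v_0:=0$ otherwise. The function $\frac1n\sum_sv_0(z-s)$ is admissible. Hence $v$ has compact support, and $\psi=\lambda\log|z-s|^2+O(1)$ near each $s$.

For regularity we use the argument of [19], as in [12], [13]. Let $p$ be a polynomial vanishing on $S$, and let $\mathcal B$ be an open ball containing the support of $v$. For $h\in\mathbb C^2$, the function
$$\tfrac12\big[\psi(z+p(z)h)+\psi(z-p(z)h)\big]-|h|^2\sup\nolimits_{\mathcal B}|p|^2$$
is psh, is at most $|z|^2$ on $\mathcal B$, and has the required poles. Its maximum with $\psi$ equals $\psi$ near $\partial\mathcal B$, so by extremality it is at most $\psi$ on $\mathcal B$. Thus the real Hessian of $\psi$ is locally bounded above where $p\ne0$. Its trace is nonnegative, so it is locally bounded there. We can choose $p$ to be nonzero at any given point off $S$.

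2) On a small ball in $\{v>0\}\setminus S$, the majorant in (F1) stays below $|z|^2$, so it equals $\psi$. Hence $(dd^c\psi)^2=0$ there. On $\{v=0\}$, the Hessian of $v$ vanishes almost everywhere. This proves the first identity. By Stokes' theorem, $\omega^2-(dd^c\psi)^2$ has total mass zero. Each pole carries mass $\lambda^2$, which gives the second identity.

3) Replacing $v$ by $\min\{v,q\}$ on $\Omega$ gives an admissible function.

4) Let $\eta$ be a cutoff supported in $B(x,d)$ and equal to one on $B(x,d/2)$. Solve $\bar\partial u=k_x\bar\partial\eta$ by (F3), with $\varphi:=|z|^2-v/2$. Since $|k_x|^2e^{-|z|^2}=e^{-|z-x|^2}$, the entire function $F:=\eta k_x-u$ satisfies $\|F-k_x\|\le Ce^{-cd^2}$. Near $s\in S$ we have $F=-u$, and $e^{-\varphi}$ is at least a multiple of the non-integrable function $|z-s|^{-4}$. So $F|_S=0$, and (2) gives $f_x(S)\ge1-\|F-k_x\|^2$. ∎

Our goal is a large ball, centered at a real point, on which $v$ vanishes. For $t>0$, define
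$$v^t:=\min\{v,t\},\qquad\Theta^t:=\omega-dd^cv^t\ge0,\qquad\mathcal R^t:=v^t(\omega+\Theta^t),\qquad\sigma^t:=\mathcal R^t\wedge\omega.$$
The current $\mathcal R^t$ is positive and compactly supported. By (F1) and Lemma 5,
$$dd^c\mathcal R^t=\omega^2-(\Theta^t)^2\le\mu,\quad\text{with equality on }\{v<t\}.\tag{10}$$

The next lemma bounds $\sigma^t$ near the real plane by the mass of $\mu$ at heights $|y|$ close to $H$. For $G\subset\mathbb R^2$ and $r>0$, write
$$\mathcal M(H):=\int_{G[r]}\min\Big\{\frac{|y|}H,\frac H{|y|}\Big\}^{1/2}d\mu+n\Big(\frac Hr\Big)^{1/2}.$$

**Lemma 6** (Mass Near the Real Plane). If $0<d\le H$ and $0<t\le H^2$, then $\sigma^t(G[d])\le C\,dH\,\mathcal M(H)$.

*Proof.* The measure $dd^cv^t\wedge\omega$ vanishes on $\{v=0\}$. Hence $\sigma^t\le t(2\mu-dd^cv^t\wedge\omega)$. Integrate this against a cutoff at scale $H$, and move $dd^c$ onto the cutoff. For every Borel set $E$, we obtain
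$$\sigma^t(E)\le Ct(1+t/H^2)\,\mu(E[H/2])\le CH^2\mu(E[H/2]).\tag{11}$$

Let $\chi(y)$ be $\sqrt{d^2+|y|^2}-d$, multiplied by a cutoff at scale $H$ that equals one for $|y|\le H$ and zero for $|y|\ge2H$. Suppose first that $H\le r/10$. Let $\eta(x)$ be a cutoff at scale $r$ that equals one within $r/4$ of $G$ and zero beyond $r/2$. Put
$$E_2:=\{\operatorname{dist}(x,G)\le r/2,\ |y|\le2H\},\qquad E_1:=E_2\cap\{|y|\ge H\}.$$
The function $\chi$ is convex for $|y|\le H$, with Hessian at least $c/d$ for $|y|\le d$. Therefore
$$dd^c(\eta\chi)\ge\Big(\frac cd\mathbf 1_{G[d]}-\frac CH\mathbf 1_{E_1}-\frac Cr\mathbf 1_{E_2}\Big)\omega.$$
Pair this with $\mathcal R^t$, and use (10), (11) and $0\le\chi\le|y|$:
$$\frac cd\,\sigma^t(G[d])\le\int_{E_2}|y|\,d\mu+CH\mu(E_1[H/2])+\frac{CH^2n}r\le CH\mathcal M(H).$$
The last step holds because $E_2[H/2]\subset G[r]$, and $H/2\le|y|\le3H$ on $E_1[H/2]$.

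If $H>r/10$, take $\eta\equiv1$. The same argument gives $\sigma^t(G[d])\le CdHn\le CdH\mathcal M(H)$. ∎

In the other direction, a large value of $v_\lambda$ forces a definite amount of mass once $\lambda$ is increased. In the next three lemmas, $0<\theta\le1$ and $4\le\lambda\le6-\theta$.

**Lemma 7** (Projections). Let $t\ge C$, and let $E\subset\{v_\lambda>t\}$ be open and at distance more than $3$ from $S$. Then the projection of $E$ onto either complex coordinate has area at most
$$C\,\sigma^t_{\lambda+\theta}(E[2])/(\theta t).$$

*Proof.* By symmetry, consider the projection onto $z_1$. Let $M(z,\delta)$ be the mean of $v_{\lambda+\theta}(z_1,z_2+\zeta)$ over $|\zeta|=\delta$, and put
$$\tilde v(z):=1+\sup_{0<\delta<1}\big[M(z,\delta)+\theta\log\delta^2-\delta^2\big]\ge0.$$
Apply (F2) to the corresponding circle means of $\psi_{\lambda+\theta}$ minus $\theta\log\delta^2$. It shows that $|z|^2-\tilde v$ is psh. Taking $\delta=|z-s|$ near $s\in S$ shows that $\tilde v$ is $\lambda$-admissible. Hence each $z\in E$ has some $\delta\in(0,1)$ with
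$$M(z,\delta)>t-1+\theta\log\delta^{-2}.\tag{12}$$

Fix $z\in E$. On the $\zeta$-plane, put $u(\zeta):=v_{\lambda+\theta}(z_1,z_2+\zeta)$ and $u^t:=\min\{u,t\}$. Define the positive measures $\nu:=\omega-dd^cu$ and $\nu^t:=\omega-dd^cu^t$. We claim that
$$\int_{|\zeta|<2}u^t(\omega+\nu^t)\ge c\theta t.\tag{13}$$

Suppose first that every circle $|\zeta|=r\in[1,2]$ meets $\{u\ge t/2\}$. Apply (F4) to a multiple of $u+9-|\zeta|^2$. For $t\ge C$, it gives $u^t\ge ct$ on $|\zeta|\le1/2$, and (13) follows.

Otherwise $u<t/2$ on one such circle. Let $\Omega$ be the part of $\{u>t/2\}$ inside it. By the maximum principle on $\Omega$, we have throughout the disc
$$u(\zeta)\le\frac t2+\int_\Omega\log\frac{16}{|\zeta-\zeta'|^2}\,d\nu(\zeta').$$
Averaging gives $M(z,\delta)\le t/2+\nu(\Omega)\log(16\delta^{-2})$. For $t\ge8$, comparison with (12) yields $\nu(\Omega)\ge\theta$. Inside the disc, $u-u^t$ has compact support in $\Omega$, so $\nu^t(\Omega)=\nu(\Omega)$. This proves (13).

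Now integrate (13) over the projection. Fubini's theorem and the inequality $\sigma^t\ge\mathcal R^t\wedge dd^c|z_1|^2$ finish the proof. ∎

**Lemma 8** (Small Projections). Suppose that the closure of $P(x,\varrho)$ avoids $S$. Let $\alpha_j$ be the larger area of the two projections of $\{v_\lambda>2^jt\}\cap P(x,\varrho)$. If $\sum_{j\ge0}\sqrt{\alpha_j}\le c\varrho$, then $v_\lambda\le2t$ on $P(x,\varrho/2)$.

*Proof.* Let $K$ be a large absolute constant, and put $m:=2^jt$ and $d:=K\sqrt{\alpha_j}$. Suppose that $v(z)>2m$ and that the closure of $P(z,d)$ lies in $P(x,\varrho)$. We claim that $v>4m$ somewhere on this closure.

Suppose not. Let $E_1,E_2$ be the projections of $\Omega:=\{v>m\}\cap P(z,d)$, and define
$$\chi_i(\zeta):=\frac1{d^2}\Big[|\zeta-z_i|^2+\frac2\pi\int_{E_i}\log\frac{2d}{|\zeta-\zeta'|}\,d\!\operatorname{area}(\zeta')\Big].$$
This function is harmonic on $E_i$, and is at least $|\zeta-z_i|^2/d^2$ on the closed disc of radius $d$ about $z_i$. By Cauchy–Schwarz, $\chi_i(z_i)\le C/K$. Lemma 5(3), with $q:=m+3m(\chi_1+\chi_2)$, gives $v(z)\le2m$ for large $K$. This proves the claim.

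If $v>2t$ at a point of $P(x,\varrho/2)$, apply the claim for $j=0,1,\dots$ in turn. For small $c$, the total displacement in each coordinate is below $\varrho/2$. So $v$ is unbounded on $P(x,\varrho)$, which contradicts its continuity. ∎

We combine these estimates at a height where $\mu$ has little mass. This replaces a density $\rho$ by roughly $(\rho/\log r)^2$, which is an improvement when $\rho$ is small compared with $\log^2r$.

**Lemma 9** (Density Decrement). There are absolute constants $c_1,C_1>0$ with the following property. Let $G\subset\mathbb R^2$ be a bounded Borel set with area at most $A_0$ and $\operatorname{dist}(G,S)\ge r\ge C_1$. Suppose that
$$\mu_{\lambda+\theta}(G[r])\le\rho A_0,\qquad\frac\rho{\log r}+\frac n{A_0r^{1/4}}\le a\le\theta^3r^{1/25}.$$
Then there is a Borel set $G'\subset G$ with $\operatorname{area}(G\setminus G')\le\theta A_0/4$ and
$$\mu_\lambda(G'[r^{1/5}])\le C_1\theta^{-3}a^2A_0.$$
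If moreover $a\le c_1\theta^3$, then $v_\lambda=0$ on $G'[r^{1/5}]$.

*Proof.* Form $\mathcal M$ with $\mu_{\lambda+\theta}$. Its integrand has integral at most $4$ with respect to $dH/H$. So some $H\in[r^{1/4},r^{1/2}]$ has $\mathcal M(H)\le16aA_0$. Also, $\mathcal M(KH)\le\sqrt K\mathcal M(H)$ for $K\ge1$. Put
$$t:=H^2/200,\qquad d:=H\min\{1,c_1\theta^3/a\}.$$
For large $C_1$, we have $d\ge8r^{1/5}$.

For $x\in G$, Lemma 7 bounds the areas of the projections of $\{v_\lambda>2^jt\}\cap P(x,d/2)$ by
$$\alpha_j(x):=C\,\sigma^{2^jt}_{\lambda+\theta}(B(x,d))/(\theta2^jt).$$
Fubini's theorem and Lemma 6 at height $2^{j/2}H$ give
$$\int_G\alpha_j\le\frac{Cd^2}{\theta2^jH^2}\cdot d\,2^{j/2}H\cdot2^{j/4}aA_0\le Cc_1\theta^22^{-j/4}d^2A_0.$$
By Cauchy–Schwarz, $\int_G\sum_j\sqrt{\alpha_j}\le C\sqrt{c_1}\,\theta dA_0$. For small $c_1$, Markov's inequality shows that Lemma 8 applies with $\varrho=d/2$ on a set $G'$ with $\operatorname{area}(G\setminus G')\le\theta A_0/4$. Therefore
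$$v_\lambda\le H^2/100\quad\text{on }G'[d/4].\tag{14}$$

If $a\le c_1\theta^3$, then $d=H$. For $z_0\in G'[H/8]$, apply Lemma 5(3) on $B(z_0,H/8)$ with $q:=|z-z_0|^2$. By (14), it gives $v_\lambda(z_0)=0$. Both conclusions follow.

Otherwise, take a cutoff at scale $d$ that equals one on $G'[d/8]$ and is supported in $G'[d/4]$. By (14), equality holds in (10) on its support, for $v_\lambda$ truncated at $H^2$. Integration by parts, Lemma 6 and $\mu_\lambda\le\mu_{\lambda+\theta}$ give
$$\mu_\lambda(G'[d/8])\le Cd^{-2}\sigma_\lambda^{H^2}(G[d])\le C\frac Hd\,aA_0=\frac C{c_1}\theta^{-3}a^2A_0.\qquad∎$$

**Theorem 1.** For every finite set $S\subset\mathbb R^2$ and every $w\ge2$,
$$\operatorname{area}\{x:\operatorname{dist}(x,S)\ge w,\ f_x(S)\le1/2\}\le\frac{C|S|}{\log^2w}.$$

*Proof.* Let $G_0$ be this compact set, and let $A_0>0$ be its area. By Lemma 4, we may assume that $w$ exceeds any given absolute constant. Put $\Lambda:=\log w$ and $\varepsilon:=\min\{c_1/2,\,1/(800C_1)\}$. Suppose for a contradiction that $n\le\varepsilon\Lambda^2A_0/72$. Define
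$$\lambda_k:=4+2^{1-k},\qquad\theta_k:=2^{-k},\qquad r_k:=w^{5^{-k}},$$
$$\rho_k:=\varepsilon\,200^{-k}2^{-2^k}\Lambda^2,\qquad a_k:=\frac{2\rho_k}{\log r_k}=2\varepsilon\,40^{-k}2^{-2^k}\Lambda.$$

Let $K$ be the least integer with $2^{2^K}\ge\Lambda$, so that $2^K\le2\log_2\Lambda$. For large $w$ and all $k\le K$, we have $r_k\ge\Lambda^{100}$ and $40^k2^{2^k}\le\Lambda^3$. Hence $(\theta_k,r_k,\rho_k,a_k)$ satisfies the numerical conditions of Lemma 9.

Initially, $\mu_{\lambda_0}(G_0[r_0])\le36n\le\rho_0A_0$. The choice of $\varepsilon$ gives $C_1\theta_k^{-3}a_k^2\le\rho_{k+1}$. So we may apply Lemma 9 for $k=0,\dots,K$, with $\lambda=\lambda_{k+1}$. It produces nested sets with $\mu_{\lambda_{k+1}}(G_{k+1}[r_{k+1}])\le\rho_{k+1}A_0$. The total area removed is at most $A_0/2$, so $G_{K+1}$ contains a point $x$.

At the last step, $a_K\le c_1\theta_K^3$. Therefore $v_{\lambda_{K+1}}$ vanishes on $B(x,\Lambda^{20})$. Lemma 5(4) gives $f_x(S)>1/2$, which contradicts $x\in G_0$. ∎

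Lemma 2, with $r=2w$ and $\Delta=1/2$, shows that Theorem 1 is sharp for every $w$, up to the constant.

### D. The Trade-off

**Theorem 2.** Let $w:=\min\{R,A/\ell\}$. For every $\ell>0$,
$$c\,A\Big[\log\frac1\Delta+\log^2(2+w)\Big]\le N^*\le C_\gamma\,A\Big[\log\frac1\Delta+\log^2(2+w)\Big].$$
In particular, ClusterTour is optimal up to a factor that depends only on $\gamma$.

*Proof.* The upper bound is Lemma 3. Let $T$ be any feasible tour. Lemma 4 gives $|T|\ge cA\log(1/\Delta)$, which suffices when $w\le16$.

Suppose that $w>16$. The points within $w/8$ of the tour occupy area at most $\ell w/4+\pi w^2/64\le A/2$. Theorem 1 applies to the rest of $D$ and gives $|T|\ge cA\log^2(w/8)$. Averaging the two bounds completes the proof. ∎

Under the effective range assumption, feasible tours have length $\Omega(A)$ [1]. For the exact covariance, Theorem 2 shows that any positive length is attainable with $O(\log^2A)$ times the unconstrained number of locations. At fixed accuracy and aspect ratio, a budget of $A^{0.99}$ already requires $\Theta(A\log^2A)$ locations, the same order as a vanishing budget. The number of locations stays within a constant factor of the unconstrained optimum exactly when $\log(2+w)=O(\sqrt{\log(1/\Delta)})$.

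## V. Conclusions & Future Directions

We determined, up to constants, how many sampling locations a squared-exponential field requires under any travel budget. The price of a short tour is a squared logarithm, which a multiscale curve attains and no design can avoid. Two questions remain. The first is how much measurement precision is needed to attain this count. The second is whether the logarithmic penalty disappears in three dimensions, where a curve has more room to branch.
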